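\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Iv}{I_{\mathrm{vec}}}
\newcommand{\It}{I_{\mathrm{thr}}}

\begin{document}

\title{Optimal quantizer structure for monotone likelihood ratio channels under an entropy constraint: scalar thresholds are within one bit of vector quantization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A real input $X$ with an arbitrary distribution is sent over a memoryless channel whose real output $Y$ has a monotone likelihood ratio, for example any one-dimensional constellation in Gaussian noise. The output is quantized with entropy at most $R$ per sample so as to retain as much information about the input as possible. We show that time-sharing between two scalar threshold quantizers, with less than one extra bit of entropy, matches every vector quantizer of every block length, up to an arbitrarily small loss of information. The bound does not depend on the rate, the channel, or the size of the input alphabet, and the extra bit cannot be reduced below $0.254$. The proof rests on an exact structure theorem: if the likelihood ratio is strictly monotone, the cells of every optimal information bottleneck encoder are totally ordered by likelihood ratio. For finite alphabets the thresholds are found by dynamic programming. For a finite output alphabet, a single random threshold quantizer gives the one-bit guarantee for all such channels with the same output distribution.
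\end{abstract}

\section{Introduction}
A receiver or relay that must store or forward its observation over a limited link has to quantize it first. A natural goal is to maximize the mutual information with the channel input while the entropy of the quantized-output stays below the rate of the link \cite{strouse,nguyenentropy}. The simplest quantizer compares each sample with a list of thresholds. The best possible one partitions long blocks of samples into arbitrary cells, and its performance is the information bottleneck function \cite{ww,ac,tishby}. We ask how much the simple solution loses.

For binary inputs, thresholds on the posterior probability are optimal among \emph{scalar} quantizers. Kurkoski and Yagi \cite{ky} proved this for a fixed number of levels. Nguyen and Nguyen \cite{nguyen} proved it for continuous outputs under arbitrary output constraints, by sorting the cells without changing their probabilities. These arguments need the posteriors to lie on a line segment, which generally fails with three or more inputs. He et al.\ \cite{he} compute the best threshold quantizer for any finite input alphabet, but they report that, for a fixed number of levels, it can be suboptimal even when the likelihood ratio is monotone.

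Less is known about the comparison with \emph{vector} quantizers. Bhatt et al.\ \cite{bhatt} show that when $I(X;Y)$ is small, scalar quantizers with few levels can retain a much smaller fraction of it than the bottleneck function predicts. In the other direction, the strong functional representation lemma \cite{li} lets time-shared scalar quantizers match the bottleneck at rate $R$ bits with $R+\log_2(R+1)+O(1)$ bits. This excess grows with $R$, and the lemma does not provide interval cells. Flamich et al.\ \cite{flamich} obtain a constant excess of $2.45$ bits, but over a different benchmark, their functional rate-distortion function. For squared error, Ziv \cite{ziv} proved that $0.754$ extra bit always suffices. His dithering argument uses translation invariance, which the loss of mutual information does not have.

This paper treats all channels with a monotone likelihood ratio (MLR), with finite, countable or continuous input. First, we show that for strictly MLR channels every optimal bottleneck encoder has totally ordered cells (Theorem~\ref{thm:order}). Second, we use this order to prove the main result: on every MLR channel, time-shared scalar threshold quantizers are within one bit of all vector quantizers at all rates (Theorem~\ref{thm:main}). To our knowledge no rate-independent bound of this kind has been published, even for binary inputs. Finally, for a finite output alphabet with a fixed distribution, we show that one random threshold quantizer can replace a given encoder on all MLR channels at once (Theorem~\ref{thm:all}).

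As in \cite{nguyen}, we sort cells while keeping their probabilities. The difference is that we sort over \emph{two} uses of the channel, where sorting is valid for any input alphabet. The argument combines two-point symmetrization \cite{bt}, the composition formula of total positivity \cite{karlin}, and the doubling method of \cite{lieb,gn}, with an exchange of coordinates in place of a rotation. A relative of Theorem~\ref{thm:order} is Miclo's theorem \cite{miclo} that one-dimensional logarithmic Sobolev constants are determined by monotone functions. Ordered encoders were also observed numerically for a Chernoff variant of the bottleneck with a binary target \cite{tang}.

\section{Problem Formulation}
The input $X$ and the output $Y$ take values in Borel subsets of $\mathbf R$. The channel has densities $\phi_x(y)$ with respect to a $\sigma$-finite measure, so both discrete and continuous outputs are allowed. Logarithms are natural, and one bit equals $\log 2$.

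The channel, or the pair $(X,Y)$, is \emph{MLR} if
\begin{equation}\label{eq:mlr}
\phi_x(y)\phi_{x'}(y')\ge \phi_x(y')\phi_{x'}(y)\qquad\text{for all } x<x',\ y<y'.
\end{equation}
It is \emph{strictly MLR} if these inequalities are strict and $X$ is not constant. Additive log-concave noise and one-parameter natural exponential families, including the Poisson channel, are MLR \cite{karlin}. Additive Gaussian noise is strictly MLR for every nonconstant input.

An \emph{encoder} is a random variable $U$ in a standard Borel space such that $X-Y-U$ is a Markov chain and $I(Y;U)<\infty$. The information bottleneck function is
\begin{equation}
\Iv(R)=\sup\{I(X;U): I(Y;U)\le R\}.
\end{equation}
For i.i.d.\ pairs $(X_i,Y_i)$, every vector quantizer $Z=Q(Y^n)$ with $H(Z)\le nR$ satisfies $I(X^n;Z)\le n\Iv(R)$; see Lemma~\ref{lem:single}. For finite alphabets this bound is approached as $n\to\infty$ \cite{ac}.

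A \emph{threshold quantizer} is a non-decreasing map $Q$ with finitely many values, so its cells are intervals in $y$. Put
\begin{equation}
\It(R)=\sup\{\alpha I(X;Z_1)+(1-\alpha)I(X;Z_2):\ \alpha H(Z_1)+(1-\alpha)H(Z_2)\le R\},
\end{equation}
where $\alpha\in[0,1]$ and $Z_1,Z_2$ are outputs of threshold quantizers. Time-sharing among more than two quantizers gains nothing, because choosing their shares is a linear program with two constraints. Hence $\It$ and $\Iv$ are concave and non-decreasing, and $\It(R)\le\Iv(R)\le R$. We want to bound the horizontal distance between them.

For $\lambda\ge0$ we use the Lagrangian
\begin{equation}
J_\lambda(U)=I(X;U)-\lambda I(Y;U).
\end{equation}
For $Z=Q(Y)$ it equals $I(X;Z)-\lambda H(Z)$. Up to scaling, this is the objective of \cite{nguyen} with entropy as the output cost.

\section{Preliminaries}
\subsection{Notations and definitions}
\begin{enumerate}
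\item $k(x,y)=\phi_x(y)/p_Y(y)$ is the density of $P_{XY}$ with respect to $P_X\times P_Y$. It inherits (\ref{eq:mlr}).
\item If $f$ is a probability density with respect to $P_Y$, then $Kf(x)=\int k(x,y)f(y)\,dP_Y(y)$ is one with respect to $P_X$. We write $K^{\otimes2}$ for the same map over two channel uses.
\item $\Ent(f)=\int f\log f$, where the integral is taken with respect to the reference measure of the density $f$.
\end{enumerate}

\begin{definition}
{\bf Cell of an encoder.} The cell of the value $u$ is the density $\ell_u=dP_{Y|U=u}/dP_Y$. For a deterministic quantizer it is the normalized indicator of the usual cell.
\end{definition}
With this notation,
\begin{equation}\label{eq:cells}
\E\,\ell_U(y)=1,\qquad I(Y;U)=\E\Ent(\ell_U),\qquad I(X;U)=\E\Ent(K\ell_U).
\end{equation}

\begin{definition}
{\bf Cell order.} We write $f\preceq g$ if $f(y)g(y')\ge f(y')g(y)$ for $P_Y\times P_Y$-almost all pairs $y<y'$. Two cells are \emph{comparable} if $f\preceq g$ or $g\preceq f$.
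\end{definition}
For indicators of disjoint sets, $f\preceq g$ says that the first set lies to the left of the second.

\subsection{Information loss as a Kullback--Leibler distortion}
For finite alphabets, let $v_y=P_{X|Y=y}$, and let $\mathbf c_u=P_{X|U=u}$ be the centroid of $u$. We use the standard relation \cite{tishby,zhang}
\begin{equation}\label{eq:kl}
I(X;Y)-I(X;U)=\E D(v_Y\|\mathbf c_U)\le \E D(v_Y\|\mathbf c'_U),
\end{equation}
which holds for any distributions $\mathbf c'_u$. The difference between the last two terms is $\E D(\mathbf c_U\|\mathbf c'_U)$.

\subsection{From several channel uses to one}
The next lemma is also standard; see \cite{ww,ac}.

\begin{lemma}\label{lem:single}
Let $(X_i,Y_i)$ be i.i.d., let $V$ be an encoder of $Y^n$, and put $U_i=(V,Y^{i-1})$. Then $U_i$ is an encoder of $Y_i$, and
\[
I(Y^n;V)=\sum_i I(Y_i;U_i),\qquad I(X^n;V)\le\sum_i I(X_i;U_i).
\]
\end{lemma}
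\begin{proof}
Given $Y_i$, the input $X_i$ is independent of $(V,Y^n)$, so $X_i-Y_i-U_i$ is a Markov chain. The chain rule and independence give the first identity, and also $I(X^n;V)=\sum_iI(X_i;V,X^{i-1})$. Since $X^{i-1}-Y^{i-1}-(X_i,V)$ is a Markov chain, the $i$th term is at most $I(X_i;U_i)$.
\end{proof}

\section{Optimal quantizer's structure}
We first compare two cells and then order all cells of an optimal encoder. After that we round the ordered encoder to a deterministic quantizer.

\subsection{Sorting two cells over two channel uses}
Let $f,g$ be probability densities with respect to $P_Y$, and let $F(y,y')=f(y)g(y')$. Define the sorted versions of $F$ by
\begin{equation}
F^+(y,y')=\begin{cases}\max\{F(y,y'),F(y',y)\},&y\le y',\\ \min\{F(y,y'),F(y',y)\},&y>y',\end{cases}
\qquad F^-(y,y')=F^+(y',y).
\end{equation}

\begin{lemma}\label{lem:sort}
Let the channel be MLR and let $\Ent(f),\Ent(g)<\infty$. Then $F^+$ and $F^-$ are probability densities with respect to $P_Y\times P_Y$, and
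\begin{align}
\Ent(F^\pm)&=\Ent(f)+\Ent(g),\label{eq:sort1}\\
\Ent(K^{\otimes2}F^\pm)&\ge\Ent(Kf)+\Ent(Kg).\label{eq:sort2}
\end{align}
If the channel is strictly MLR and equality holds in (\ref{eq:sort2}), then $f$ and $g$ are comparable.
\end{lemma}

\begin{proof}
By symmetry it suffices to treat $F^+$. Sorting only exchanges values between the points $(y,y')$ and $(y',y)$, and $P_Y\times P_Y$ is symmetric. So $F^+$ has the same distribution of values as $F$. It is therefore a density, and (\ref{eq:sort1}) holds.

Let $G=K^{\otimes2}F$ and $G^+=K^{\otimes2}F^+$. The sum $G(x,x')+G(x',x)$ depends on $F$ only through $F(y,y')+F(y',y)$, so it is the same for $G^+$. In particular $G=G^+$ on the diagonal. For $x<x'$ and $y<y'$ put
\[
\Delta(y,y')=k(x,y)k(x',y')-k(x,y')k(x',y)\ge0 .
\]
Pairing $(y,y')$ with $(y',y)$ gives, for almost every $x<x'$,
\begin{align*}
G(x,x')-G(x',x)&=\iint_{y<y'}\big(F(y,y')-F(y',y)\big)\,\Delta(y,y')\,dP_Y\,dP_Y,\\
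G^+(x,x')-G^+(x',x)&=\iint_{y<y'}\big|F(y,y')-F(y',y)\big|\,\Delta(y,y')\,dP_Y\,dP_Y.
\end{align*}
The two values of $G^+$ thus have the same sum as those of $G$ and are at least as far apart. Convexity of $t\log t$ gives $\Ent(G^+)\ge\Ent(G)=\Ent(Kf)+\Ent(Kg)$.

Both sides are finite by data processing. If they are equal, strict convexity forces the second integral to equal the absolute value of the first for almost every $x<x'$. On a strictly MLR channel such pairs have positive probability and $\Delta>0$. Hence $F(y,y')-F(y',y)$ does not take both signs on sets of positive measure in $\{y<y'\}$, which means that $f$ and $g$ are comparable.
\end{proof}

\subsection{The cells of an optimal encoder are ordered}

\begin{theorem}\label{thm:order}
Let the channel be strictly MLR. Suppose that $U$ maximizes $J_\lambda$ for some $\lambda\ge0$, or attains $\Iv(R)$ for some $R>0$. Then $\ell_u$ and $\ell_{u'}$ are comparable for $P_U\times P_U$-almost all $(u,u')$.

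If $Y$ and $U$ take finitely many values, each with positive probability, then the values of $U$ can be numbered so that
\begin{equation}\label{eq:tp}
P(u|y)P(u'|y')\ge P(u'|y)P(u|y')\qquad\text{for all } u<u',\ y<y'.
\end{equation}
\end{theorem}

\begin{proof}
If $U$ attains $\Iv(R)$, then it maximizes $J_\lambda$, where $\lambda$ is the slope of a supporting line of $\Iv$ at $R$. So assume that $U$ maximizes $J_\lambda$.

Let $U'$ be an independent copy of $U$, let $B$ be an independent uniform sign, and put $V=(U,U',B)$. Given $V=(u,u',b)$, draw a pair $(Y_1,Y_2)$ with density $F^b$, where $F(y,y')=\ell_u(y)\ell_{u'}(y')$. By (\ref{eq:cells}), the unconditional density of the pair is
\[
\tfrac12\,\E\big[\ell_U(y)\ell_{U'}(y')+\ell_U(y')\ell_{U'}(y)\big]=1 .
\]
So $Y_1,Y_2$ are independent copies of $Y$. Draw $X_1,X_2$ from them independently by $P_{X|Y}$. Then $V$ is an encoder for two channel uses, and Lemma~\ref{lem:sort} gives
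\[
I(Y_1,Y_2;V)=2I(Y;U),\qquad I(X_1,X_2;V)\ge2I(X;U).
\]
With $U_1,U_2$ as in Lemma~\ref{lem:single}, optimality of $U$ yields
\[
2J_\lambda(U)\le I(X_1,X_2;V)-\lambda I(Y_1,Y_2;V)\le J_\lambda(U_1)+J_\lambda(U_2)\le2J_\lambda(U).
\]
All terms are finite, so (\ref{eq:sort2}) is an equality for almost every pair $(\ell_u,\ell_{u'})$. By Lemma~\ref{lem:sort}, these pairs are comparable.

In the finite case, number the values in non-decreasing order of $\E[Y|U=u]$. For $u<u'$,
\[
0\le \E[Y|u']-\E[Y|u]=\sum_{y<y'}(y'-y)\big(\ell_u(y)\ell_{u'}(y')-\ell_u(y')\ell_{u'}(y)\big)P_Y(y)P_Y(y').
\]
By comparability, the summands are either all nonnegative or all nonpositive. Hence they are all nonnegative. Since $P(u|y)=P_U(u)\ell_u(y)$, this is (\ref{eq:tp}).
\end{proof}

Condition (\ref{eq:tp}) makes $\Pr(U\le u\,|\,Y=y)$ non-increasing in $y$. So $U$ can be generated as $\min\{u:\Pr(U\le u\,|\,Y)\ge S\}$ with $S$ uniform on $(0,1)$. In other words, the optimal encoder is a threshold quantizer whose thresholds are random and hidden from the receiver. Simply fixing $S$ gives no control of the entropy, so a different rounding is needed.

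\subsection{Rounding an ordered encoder}
Define
\begin{equation}
c_0=\log\frac{160}{117}+\frac38<0.689<\log2 .
\end{equation}
The next lemma reweights the labels at random, without bias, so that for each $y$ a single label carries a constant mass on logarithmic average.

\begin{lemma}\label{lem:round}
Let $P(u|y)>0$, $u=1,\dots,N$, be a finite stochastic matrix satisfying (\ref{eq:tp}). There are bounded random weights $a_1,\dots,a_N\ge0$ such that
\begin{equation}\label{eq:round}
\E a_u=1\ \text{ for every }u,\qquad \E\log\max_u\,a_uP(u|y)\ge-c_0\ \text{ for every }y .
\end{equation}
\end{lemma}

\begin{proof}
\textbf{Step 1: a common scale for all rows.}
For $w\in(0,N]$ put
\[
f_y(w)=P(\lceil w\rceil\,|\,y),\qquad \Phi_y(w)=\int_0^wf_y,\qquad m_y=2\min\{\Phi_y,1-\Phi_y\}.
\]
Integrating (\ref{eq:tp}) over the points to the left of $w$, or to the right of $w$, gives
\[
f_y\Phi_{y'}\le f_{y'}\Phi_y\quad(y\le y'),\qquad f_y(1-\Phi_{y'})\le f_{y'}(1-\Phi_y)\quad(y\ge y').
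\]
In both cases $f_y\,m_{y'}\le f_{y'}(2-m_y)$. Hence $g=\max_y f_y/(2-m_y)$, a variant of Shtarkov's maximum likelihood envelope \cite{shtarkov}, satisfies
\begin{equation}\label{eq:band}
m_y\le f_y/g\le2-m_y\qquad\text{for every }y .
\end{equation}
The function $g$ is bounded and bounded away from zero. Use $s=\int_0^wg$ as a new coordinate. In this coordinate, row $y$ has the probability density $\rho_y=f_y/g$. Outside the range of $s$ put $\rho_y=m_y=0$. Then $m_y\le\rho_y\le2-m_y$ on the whole line.

\textbf{Step 2: the weights.}
Let $L=3/4$ and let $S$ be uniform on $[0,L)$. In the coordinate $s$, place a main grid $S+L\mathbf Z$ and a reserve grid $S+L/2+L\mathbf Z$. A main point corresponding to $w\in(0,N]$ gets weight $\frac{39}{40}L/g(w)$, and a reserve point gets $\frac1{40}L/g(w)$. Let $a_u$ be the total weight of the points with $\lceil w\rceil=u$. Each grid has intensity $ds/L=g\,dw/L$, so $\E a_u=\int_{u-1}^udw=1$.

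Fix $y$ and move the origin of $s$ to the median of $\rho_y$. The main point nearest to the origin is $\sigma t/2$, where $\sigma$ is a uniform sign and $t$ is independent and uniform on $[0,L]$. There is a reserve point at $-\sigma(L-t)/2$. Fix $\sigma$ and write
\[
r(t)=\rho_y(\sigma t/2),\qquad m(t)=m_y(\sigma t/2),\qquad \tilde r(t)=\rho_y(-\sigma(L-t)/2).
\]
Then $\max_ua_uP(u|y)\ge\frac{39}{40}L\max\{r(t),\tilde r(t)/39\}$. Since $c_0=-\log(\frac{39}{40}L)+L/2$, it remains to prove
\begin{equation}\label{eq:goal}
\int_0^L\log\max\{r(t),\tilde r(t)/39\}\,dt\ge-L^2/2 .
\end{equation}

\textbf{Step 3: comparison with an exponential tail.}
We have $m(0)=1$, $m'=-r$ almost everywhere, and $m\le r\le2-m$. Thus $(2-m)'\le2-m$, which gives
\begin{equation}\label{eq:gron}
m(t)\ge2-e^t .
\end{equation}
The same bound on the other side of the median gives $\tilde r(t)\ge2-e^{L-t}$.

Let $t_0$ be the first $t\le L$ with $m(t)=1/50$, or $t_0=L$ if there is none. If $t_0<L$, then $t_0\ge\log1.98>0.683$ by (\ref{eq:gron}). In that case $\tilde r(t)/39\ge(2-e^{0.067})/39>1/50$ on $[t_0,L]$.

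Put $\xi=r/m-1\ge0$ on $[0,t_0]$ and $\xi=0$ on $(t_0,L]$. On $[0,t_0]$,
\begin{equation}\label{eq:logm}
\log m(t)=-t-\int_0^t\xi .
\end{equation}
For $t>t_0$ the right side of (\ref{eq:logm}) is at most $\log(1/50)$. So on all of $[0,L]$ the integrand in (\ref{eq:goal}) is at least $-t-\int_0^t\xi+\log(1+\xi(t))$. After integration, (\ref{eq:goal}) reduces to
\begin{equation}\label{eq:goal2}
\int_0^{t_0}\big[\log(1+\xi(t))-(L-t)\xi(t)\big]\,dt\ge0 .
\end{equation}

\textbf{Step 4: proof of (\ref{eq:goal2}).}
Since $0\le\xi\le2(1-m)/m$, concavity of the logarithm gives
\[
\log(1+\xi)\ge\xi\,\frac{m}{2(1-m)}\log\frac{2-m}{m}.
\]
Also $t\ge\log(2-m)$ by (\ref{eq:gron}). The integrand in (\ref{eq:goal2}) is therefore at least $\xi\,\delta(m)$, where
\[
\delta(m)=\frac{m}{2(1-m)}\log\frac{2-m}{m}+\log(2-m)-\frac34
=\frac14-\sum_{j\ge1}\frac{(1-m)^{2j}}{2j(2j+1)} .
\]
The series shows that $\delta$ is increasing on $(0,1]$. The closed form gives
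\[
\delta(\tfrac1{10})=\tfrac1{18}\log19+\log1.9-\tfrac34>0.05,\qquad
\delta(\tfrac1{50})=\tfrac1{98}\log99+\log1.98-\tfrac34>-0.03 .
\]
If $m(t_0)\ge1/10$, the integrand is nonnegative throughout. Otherwise let $t_1<t_0$ satisfy $m(t_1)=1/10$. By (\ref{eq:logm}),
\[
\int_0^{t_1}\xi=\log10-t_1>1.55,\qquad \int_{t_1}^{t_0}\xi\le\log5<1.61 .
\]
The integral in (\ref{eq:goal2}) is then at least $0.05\cdot1.55-0.03\cdot1.61>0$.
\end{proof}

\subsection{Threshold quantizers are within one bit}

\begin{theorem}\label{thm:main}
For every MLR channel and every input distribution,
\begin{equation}\label{eq:main}
\It(R)\le\Iv(R)\le\It(R+c_0)\qquad\text{for all }R\ge0,
\end{equation}
where $c_0$ is less than $0.993$ bit. Moreover, for every $\lambda\ge0$ and every encoder $U$,
\begin{equation}\label{eq:lag}
J_\lambda(U)\le\sup_{Q}J_\lambda(Q(Y))+\lambda c_0,
\end{equation}
where the supremum is over threshold quantizers.
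\end{theorem}

\begin{proof}
Steps 1--3 prove (\ref{eq:lag}) for $\lambda>0$. The case $\lambda=0$ follows by bounding $J_\lambda(Q(Y))\le J_0(Q(Y))$ and letting $\lambda\downarrow0$.

\textbf{Step 1: finite, strictly MLR pairs with all joint probabilities positive.}
Maximizing $J_\lambda$ is the same as minimizing the cost
\[
C(U)=I(Y;U)+\lambda^{-1}\big(I(X;Y)-I(X;U)\big).
\]
By (\ref{eq:cells}), $C(U)$ is the average of a continuous function of $\ell_U$, and $\ell_U$ ranges over a simplex with a prescribed mean. By Carath\'eodory's theorem there is a minimizer with finitely many values, and it suffices to treat this $U$. Number its values as in Theorem~\ref{thm:order}. Put
\[
q_u=P_U(u)>0,\qquad d(y,u)=\lambda^{-1}D(v_y\|\mathbf c_u)<\infty,\qquad \zeta(y)=\sum_uq_ue^{-d(y,u)},
\]
and let $W^*(u|y)=q_ue^{-d(y,u)}/\zeta(y)$. By (\ref{eq:kl}), any encoder $W(u|y)$ on the same labels has cost at most
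\[
\sum_{y,u}P_Y(y)W(u|y)\Big[\log\frac{W(u|y)}{q_u}+d(y,u)\Big]
=\E D\big(W(\cdot|Y)\|W^*(\cdot|Y)\big)-\E\log\zeta(Y),
\]
with equality for $U$ itself. Comparing $U$ with $W^*$ gives the fixed-point equation of \cite{tishby}:
\begin{equation}\label{eq:gibbs}
P(u|y)=q_ue^{-d(y,u)}/\zeta(y)>0,\qquad C(U)=-\E\log\zeta(Y).
\end{equation}

Take the weights of Lemma~\ref{lem:round}. By (\ref{eq:round}) they are almost surely not all zero. Let $Q_a(y)$ be the largest $u$ that maximizes $a_uP(u|y)$. This is the weighted nearest-centroid rule of entropy-constrained quantization \cite{chou}, applied to a random codebook as in \cite{li,flamich}.

The map $Q_a$ is a threshold quantizer. Indeed, let $y<y'$ and $u'<u=Q_a(y)$. Then $a_uP(u|y)\ge a_{u'}P(u'|y)$, and (\ref{eq:tp}) gives $a_uP(u|y')\ge a_{u'}P(u'|y')$. So $Q_a(y')\ge u$.

Fix the weights, and let $Z=Q_a(Y)$ and $A=\sum_ua_uq_u$. Bound $H(Z)$ by its cross-entropy with the distribution $a_uq_u/A$, and bound the information loss by (\ref{eq:kl}). With (\ref{eq:gibbs}) this gives
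\[
C(Z)\le\log A+\E_Y\big[-\log(a_Zq_Z)+d(Y,Z)\big]
=\log A+C(U)-\E_Y\log\max_ua_uP(u|Y).
\]
Now average over the weights. Since $\E\log A\le\log\E A=0$, the right side has mean at most $C(U)+c_0$. Some realization therefore has $C(Z)\le C(U)+c_0$, which is (\ref{eq:lag}).

\textbf{Step 2: all finite MLR pairs.}
Again we may assume that $U$ has finitely many values. Let $p$ be the matrix of joint probabilities, with zero rows and columns removed. If $p$ has rank one, then $J_\lambda(U)\le0$ and the constant quantizer suffices. Otherwise all $2\times2$ minors of $p$ are nonnegative and at least one is positive.

For $0<\epsilon<1$, square matrices of the form $(\epsilon^{(i-j)^2})_{i,j}$ have positive entries and positive $2\times2$ minors. Multiply $p$ on both sides by such matrices, and rescale the column of each $y$ to restore $P_Y$. By the Cauchy--Binet formula, the resulting pair is covered by Step~1. It tends to $p$ as $\epsilon\downarrow0$. Keep $P_{U|Y}$ fixed. Mutual information is continuous and there are finitely many interval partitions, so (\ref{eq:lag}) passes to the limit.

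\textbf{Step 3: general alphabets.}
Fix $U$ and $\epsilon>0$. Mutual information is a supremum over finite partitions taken from generating algebras \cite{gray}. So there are a threshold quantization $\tilde X$ of $X$ and a finite-valued function $\tilde U$ of $U$ with $I(\tilde X;\tilde U)\ge I(X;U)-\epsilon$.

Let $Y_n$ be successively finer threshold quantizations of $Y$ that together generate its $\sigma$-field. Draw $U_n$ from $Y_n$ by the kernel $P_{\tilde U|Y_n}$. Then $I(Y_n;U_n)=I(Y_n;\tilde U)\le I(Y;U)$. By martingale convergence,
\[
\Pr(\tilde X=x,U_n=u)=\E\big[\Pr(\tilde X=x|Y)\Pr(\tilde U=u|Y_n)\big]\longrightarrow\Pr(\tilde X=x,\tilde U=u),
\]
so $I(\tilde X;U_n)\to I(\tilde X;\tilde U)$.

Integrating (\ref{eq:mlr}) over ordered intervals shows that $(\tilde X,Y_n)$ is a finite MLR pair. A threshold quantization $Z$ of $Y_n$ is also one of $Y$, and $I(\tilde X;Z)\le I(X;Z)$. Step~2 therefore gives
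\[
I(\tilde X;U_n)-\lambda I(Y;U)\le\sup_QJ_\lambda(Q(Y))+\lambda c_0 .
\]
Let $n\to\infty$ and then $\epsilon\downarrow0$.

\textbf{Step 4: the entropy constraint.}
Let $\lambda\ge0$ be the slope of a supporting line of $\It$ at $R+c_0$. Every threshold quantizer satisfies $J_\lambda(Q(Y))\le\It(R+c_0)-\lambda(R+c_0)$. If $I(Y;U)\le R$, then (\ref{eq:lag}) gives
\[
I(X;U)\le J_\lambda(U)+\lambda R\le\It(R+c_0).
\]
Taking the supremum over $U$ proves (\ref{eq:main}).
\end{proof}

\section{Discussions}
\subsection{Finding the thresholds by dynamic programming}
Let the input alphabet $\mathcal X$ be finite and let the outputs be $y_1<\dots<y_M$. Suppose the interval $\{y_{i+1},\dots,y_j\}$ has probability $p_{ij}$ and centroid $\mathbf c_{ij}$. Its contribution to $J_\lambda$ is
\[
b_{ij}=p_{ij}D(\mathbf c_{ij}\|P_X)+\lambda p_{ij}\log p_{ij}.
\]
As in \cite{ky,nguyen,he}, the recursion $B_0=0$, $B_j=\max_{i<j}(B_i+b_{ij})$ finds the best threshold quantizer in $O(|\mathcal X|M^2)$ operations. On an MLR channel, Theorem~\ref{thm:main} and Lemma~\ref{lem:single} turn its value into a global guarantee. For every $n$ and every vector quantizer $Z=Q(Y^n)$ of finite entropy,
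\[
\frac1n\big(I(X^n;Z)-\lambda H(Z)\big)\le B_M+\lambda c_0 .
\]

\subsection{One quantizer for all channels}
The sorting in Lemma~\ref{lem:sort} does not depend on the channel. This gives a replacement theorem in which the new quantizer is chosen without knowing $X$.

\begin{theorem}\label{thm:all}
Let $Y$ take finitely many values, and fix $P_Y$ and $P_{U|Y}$. There is a probability distribution $\pi$ on threshold quantizers such that
\[
\sum_Q\pi(Q)H(Q(Y))\le I(Y;U)+c_0
\qquad\text{and}\qquad
\sum_Q\pi(Q)I(X;Q(Y))\ge I(X;U)
\]
simultaneously for every $X$ such that $(X,Y)$ is MLR and $X-Y-U$ is a Markov chain.
\end{theorem}

\begin{proof}
Take finitely many finite-valued such inputs $X_1,\dots,X_h$, and weights $\lambda,\beta_1,\dots,\beta_h\ge0$. We claim that some threshold quantization $Z$ satisfies
\begin{equation}\label{eq:multi}
\sum_j\beta_j\big(I(X_j;Z)-I(X_j;U)\big)+\lambda\big(I(Y;U)+c_0-H(Z)\big)\ge0 .
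\end{equation}
Discard each $X_j$ that is independent of $Y$ or has $\beta_j=0$. If none remains, take $Z$ constant. If $\lambda=0$, take $Z=Y$.

Otherwise, replace $I(X;\cdot)$ by $\sum_j\beta_jI(X_j;\cdot)$ in the preceding proofs. The perturbation in Step~2 of Theorem~\ref{thm:main} preserves $P_Y$, so we may assume that every $(X_j,Y)$ is strictly MLR with positive probabilities. The encoder $V$ in the proof of Theorem~\ref{thm:order} is the same for all $j$. Applying Lemmas~\ref{lem:single} and~\ref{lem:sort} to each $X_j$ and adding shows that a finite-valued maximizer of the weighted objective satisfies (\ref{eq:tp}). Step~1 of Theorem~\ref{thm:main}, applied to this maximizer with
\[
d(y,u)=\lambda^{-1}\sum_j\beta_jD(P_{X_j|y}\|P_{X_j|u}),
\]
then gives (\ref{eq:multi}).

There are finitely many interval partitions of the output alphabet. By (\ref{eq:multi}) and the minimax theorem, one distribution $\pi$ on them satisfies the entropy bound and the $h$ information bounds. Each bound defines a closed subset of a compact simplex, so one $\pi$ works for all finite-valued $X$. For a general $X$, apply this to its threshold quantizations and take the supremum.
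\end{proof}

The theorem applies to a vector quantizer $Z=Q(Y^n)$ as well. Take $U=(Z,Y^{T-1},T)$ as an encoder of $Y_T$, with $T$ uniform on $\{1,\dots,n\}$, and use Lemma~\ref{lem:single}.

\subsection{A positive gap is necessary}
The constant in (\ref{eq:main}) cannot be less than $\frac12\log(\pi e/6)\approx0.254$ bit, even for binary inputs. This is the space-filling loss of Gish and Pierce \cite{gish}, and it transfers as follows.

Let $Y$ be uniform on $[0,1]$, and let $X\in\{0,1\}$ with $\Pr(X=1|Y=y)=\frac12+\epsilon(y-\frac12)$. The binary entropy function has second derivative $-4$ at $\frac12$. Hence, as $\epsilon\downarrow0$ and uniformly over encoders,
\[
I(X;Y)-I(X;U)=(2+o(1))\,\epsilon^2\,\E\operatorname{Var}(Y|U).
\]
A threshold quantizer with cell lengths $p_i$ has mean squared error $\sum_ip_i^3/12\ge e^{-2H(Z)}/12$. By convexity, this bound survives time-sharing. On the other hand, let $U$ be $Y$ plus independent Gaussian noise of variance $\tau$. Its mean squared error is at most $\tau$, and its rate is $R=-\frac12\log(2\pi e\tau)+o(1)$ as $\tau\downarrow0$.

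If (\ref{eq:main}) holds for all these channels with a constant $c$ in place of $c_0$, letting $\epsilon\downarrow0$ gives $e^{-2(R+c)}/12\le\tau$. Letting $\tau\downarrow0$ gives $c\ge\frac12\log(\pi e/6)$.

\section{Conclusion}
On strictly MLR channels, optimal bottleneck encoders have totally ordered cells for any input distribution. As a consequence, on every MLR channel the extra entropy that time-shared scalar threshold quantizers need to match vector quantizers is bounded by a universal constant, whose best value lies between $0.254$ and $0.993$ bit. We have not determined this value. We also leave open whether thresholds maximize $I(X;Z)-\lambda H(Z)$ exactly among scalar quantizers on every MLR channel, and what can be said for output constraints other than entropy.

\end{document}
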